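# Flood-and-Drain Predictor Feedback Design for Production Lines with Recycle and Nonnegative Inflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a buffer-regulated production line can be globally stabilized if material can be fed into it but never withdrawn. The model, due to Li, Shang and Diagne, couples a buffer ODE to a transport PDE with recycle and friction, whose speed decays with a moving window integral of the buffer level. Nonnegativity of the stabilizing input was known only locally. We place no cap on the buffer, and consider set-points, within the service capacity, up to which every positive buffer level can be held by a positive inflow. If the recycle and friction coefficients differ at the exit of the line, these two numbers decide the problem. When recycle is larger, an open set of initial states stalls the belt, and no input of any sign ever reaches the buffer. When friction is larger, a switching predictor feedback achieves global asymptotic stability with a nonnegative inflow whose bound does not depend on the initial state. The mechanism is overfeeding: one sufficiently high rectangular pulse, the same for all initial states, leaves the line almost empty. We exhibit a congested state that such a pulse clears and that no small inflow can clear. For uniform friction and a linear recycle profile, we also settle the case of equal coefficients.

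*Key words:* predictor feedback; state-dependent delay; hyperbolic PDE-ODE systems; nonnegative control.

## 1 Introduction

### 1.1 State of the art of predictor feedback for production lines

Predictor feedback evaluates a delay-free control law at the state that the plant will have when the input arrives. It was developed for linear systems in [2, 3], for forward complete nonlinear systems in [4], and for state-dependent and input-dependent delays in [5–8]. Quasilinear hyperbolic actuators are treated in [9, 10], and positivity of the output of a PDE-ODE cascade in [11]. Continuum models of factories with load-dependent speed are studied in [12, 13].

The closest work is that of Li, Shang and Diagne [1]. Their multi-layer predictor compensates a transport actuator with recycle and friction whose speed depends on a moving window integral of the plant state. Their stability theorems require a speed bounded away from zero and leave the sign of the input free. In their production line, however, the speed tends to zero as the buffer fills, and the input is an inflow of material. For that line they obtain a nonnegative input under a smallness condition that ties the recycle rate to the initial data. They attribute the loss of a global guarantee to the source terms.

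Is this loss a feature of the controller or of the line itself? To our knowledge, the question has not been studied.

### 1.2 Contributions

Let $a(x)$ and $C(x)$ be the recycle and friction coefficients, with the exit at $x=0$. The buffer has no capacity limit.

**(1) One pulse clears every initial state.** If $a(0)<C(0)$, a single open-loop pulse of inflow brings every initial state into any prescribed neighbourhood of the empty line (Theorem 3). The pulse depends on the neighbourhood but not on the state.

**(2) A necessary and sufficient condition.** Let the set-point satisfy Assumption 1 below, and let $a(0)\ne C(0)$. Then the line is globally stabilizable if and only if $a(0)<C(0)$. In that case a bounded nonnegative inflow suffices (Theorem 1). For the recycle profile $A(D-x)$ of [1] and uniform friction, the exact condition is $AD\le C$ (Corollary 13).

**(3) Limits of simpler controllers.** If a congested state can sustain itself without inflow, every sufficiently regular nonnegative static feedback that exponentially stabilizes such a set-point, strictly below the service capacity, leaves a second equilibrium (Proposition 14). There are also lines whose congestion persists under all small inflows (Proposition 15).

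The predictor is that of [1]. Our slow start-up follows the idea of quasi-static deformation [14], whose counterpart under positivity constraints is the staircase method [15]. Switching between a local and a global strategy is classical [16], and Proposition 14 is in the spirit of Brockett's obstruction [17]. Collapse after overshoot is familiar in discrete population models [18]. Pulses have also been used to push bistable ODEs toward a higher equilibrium [19], whereas ours pushes away from the state that is eventually reached.

Section 2 states the problem, the control law and the main result. Section 3 treats clearing and stalling, and Section 4 proves global stability. Section 5 discusses uniform friction and self-sustained congestion, and Section 6 concludes. The lemmas and well-posedness are proved in the appendices.

## 2 Mixed PDE-ODE production line under nonnegative inflow

### 2.1 Problem statement and main result

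The buffer level $Q$ and the density $\rho$ on the belt $[0,D]$ satisfy

$$\dot Q(t)=\frac{\alpha v(t)}{\theta(t)}-\min\{Q(t),\mu\},\qquad v(t)=\rho(0,t),\tag{1}$$

$$\partial_t\rho(x,t)=\frac{1}{\theta(t)}\partial_x\rho(x,t)+a(x)v(t)-C(x)\rho(x,t),\tag{2}$$

$$\rho(D,t)=\theta(t)U(t),\qquad \theta(t)=P\Big(1+\int_{t-\tau}^tQ(s)\,ds\Big).\tag{3}$$

Here $U$ is the inflow and $1/\theta$ is the belt speed. The constants $\alpha,\mu,P,\tau,D$ are positive, and $a,C$ are continuous and nonnegative. The choice $a(x)=A(D-x)$ gives the model of [1, Section 4]. We write $\bar a=\max a$ and $\Psi(x)=\int_0^xC$.

The state is $z(t)=(Q_t,\rho(\cdot,t))$, where $Q_t$ is the history of $Q$ on $[t-\tau,t]$. It belongs to the cone $\mathcal Z$ of pairs formed by a nonnegative continuous history and a nonnegative bounded Borel density on $[0,D)$. We use supremum norms and set $\|z(t)\|=\|Q_t\|+\|\rho(t)\|$. Inputs are locally bounded Borel functions, nonnegative unless stated otherwise. Solutions are understood along characteristics, so no compatibility condition is needed. They are unique and global (Appendix B).

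At a frozen speed $1/\theta$, the gain of the recycle loop is

$$G(\theta)=\theta\int_0^Da(x)e^{-\theta\Psi(x)}dx.\tag{4}$$

For $q\ge0$, let $\theta_q=P(1+\tau q)$ and $v_q=\theta_q\min\{q,\mu\}/\alpha$. The steady state $z_q=(q,\rho_q)$ and its input are

$$\rho_q(x)=v_qe^{\theta_q\Psi(x)}\Big(1-\theta_q\int_0^xae^{-\theta_q\Psi}\Big),\qquad U_q=\frac{\min\{q,\mu\}}{\alpha}e^{\theta_q\Psi(D)}\big(1-G(\theta_q)\big).\tag{5}$$

At the set-point $q=Q^*$ we write $z^*,\theta^*,v^*,U^*$.

**Assumption 1.** $0<Q^*\le\mu$, and $G(\theta)<1$ for all $\theta\in[P,\theta^*]$.

By (5), every level in $(0,Q^*]$ can then be held by a positive inflow. Nothing is assumed about $G$ beyond $\theta^*$.

The predictor of [1], with its third layer rescaled to predict $\theta$ and the argument $t$ suppressed, reads

$$p_1(x)=Q(t)+\int_0^x\big(\alpha p_2-p_3\min\{p_1,\mu\}\big)dy,\tag{6}$$

$$p_2(x)=H(x,0)\rho(x,t)+F(x)\qquad(x<D),\tag{7}$$

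$$p_3(x)=P\Big(1+\int_{\sigma(x)-\tau}^{\sigma(x)}Q(s)\,ds\Big),\qquad\sigma(x)=t+\int_0^xp_3\,dy,\tag{8}$$

$$F(x)=\int_0^xH(x,y)a(x-y)p_3(y)p_2(y)\,dy,\qquad H(x,y)=e^{-\int_y^xC(x-s)p_3(s)ds}.\tag{9}$$

In (8), the values of $Q$ after time $t$ are defined by $Q(\sigma(y))=p_1(y)$. For $\varepsilon\in(0,1]$, the predictor law and our nominal law are

$$U_p(t)=\frac{p_3(D)\kappa(p_1(D))-F(D)}{\theta(t)H(D,0)},\qquad\kappa(Q)=\frac{\min\{Q,\mu\}+\varepsilon(Q^*-Q)}{\alpha}.\tag{10}$$

The **flood-and-drain law** has two further parameters $B,\delta>0$. It starts in the first of three modes.

1. *Predict.* Apply $U=U_p$ as long as $0<U_p<B$. When this fails, go to mode 2.
2. *Flood.* Apply $U=B$ for $\tau$ units of time, then go to mode 3.
3. *Drain.* Apply $U=0$. Return to mode 1 as soon as the belt has advanced by at least $D$ in this mode and $\|z(t)\|\le\delta$.

Thus, when the predictor asks for material to be removed, the controller adds material at the maximal rate.

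**Theorem 1.** *Let Assumption 1 hold and let $a(0)\neq C(0)$. The following are equivalent.*

*(i) $a(0)<C(0)$.*

*(ii) From every $z(0)\in\mathcal Z$, some input of unrestricted sign and size keeps $Q$ bounded on $[0,\infty)$.*

*(iii) There are $\varepsilon,\delta,B>0$ and a nondecreasing function $\mathcal N$ such that, from every $z(0)\in\mathcal Z$, the flood-and-drain law produces a unique solution, with $0\le U\le B$ and*

$$\|z(t)-z^*\|\le\mathcal N(\|z(0)\|)\,\|z(0)-z^*\|\,e^{-\varepsilon t},\qquad t\ge0.\tag{11}$$

**Remark 2.** Estimate (11) gives global asymptotic stability in the norm used in [1]. The bound $B$ is independent of the initial state, but it may be large, and so may the excursion of the buffer.

### 2.2 Design methodology

Let $\xi(t)=\int_0^tds/\theta(s)$ be the distance travelled by the belt. The characteristic through $(x,t)$ is $\zeta(r;x,t)=x+\xi(t)-\xi(r)$. Set $E(r;x,t)=\exp\big(-\int_r^tC(\zeta(s;x,t))ds\big)$. Whenever $0\le r_0\le t$ and $\zeta(r_0;x,t)\le D$,

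$$\rho(x,t)=E(r_0;x,t)\rho(\zeta(r_0;x,t),r_0)+\int_{r_0}^tE(r;x,t)a(\zeta(r;x,t))v(r)\,dr.\tag{12}$$

**Interpretation of the predictor.** The material at position $x$ at time $t$ exits at time $\sigma(x)$. Equations (6)–(9) are (1), (3) and (12) at the exit, rewritten with distance as the independent variable. Hence

$$(p_1,p_2,p_3)(x)=(Q,v,\theta)(\sigma(x)),\tag{13}$$

$$v(\sigma(D))=H(D,0)\theta(t)U(t)+F(D).\tag{14}$$

A nonnegative inflow can therefore raise the exit density above the recycled part $F(D)$, but cannot lower it.

**Interpretation of the flood.** The service rate is at most $\mu$, so

$$Q(r)+\alpha\int_r^t\frac{v}{\theta}\,ds\le Q(t)+\mu(t-r),\qquad0\le r\le t.\tag{15}$$

A buffer filled to a high level $m$ thus keeps the belt slow for a time of order at least $m$. On a slow belt only the coefficients near the exit matter, and $v$ decays exponentially if $a(0)<C(0)$. We will show that, once the pulse has left the belt, the density is $O(m^2)$ whatever the initial state was. The exponential decay wins, and the belt is almost empty when it speeds up again.

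We also record a consequence of (12) and Gronwall's inequality:

$$\|\rho(t)\|\le e^{\bar a(t-r)}\|\rho(r)\|\qquad\text{if }U=0\text{ on }[r,t].\tag{16}$$

## 3 Clearing by a single pulse, and stalling

### 3.1 Friction dominates at the exit

**Assumption 2.** Either $a(0)<C(0)$, or $a\le C$ on $[0,D]$.

Consider the pulse

$$U(t)=B\quad(0\le t<\tau),\qquad U(t)=0\quad(t\ge\tau).\tag{17}$$

Its tail leaves the belt at the time $t_1$ defined by $\xi(t_1)=\xi(\tau)+D$.

**Theorem 3.** *Let Assumption 2 hold and apply (17).*

*(a) For each $\delta>0$ there is $B_\delta\ge0$, independent of the initial state, such that for $B\ge B_\delta$ every solution satisfies $\|z(t_f)\|\le\delta$ at some finite time $t_f\ge t_1$. For fixed $\delta$ and $B$, both $t_f$ and $\sup_{[0,t_f]}\|z\|$ are bounded on bounded sets of initial states. If $a\le C$ on $[0,D]$, one can take $B_\delta=0$.*

*(b) If also $G(P)<1$, then for every sufficiently large $B$, all solutions tend to zero.*

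The proof uses five lemmas, proved in Appendix A. The first two hold for general inputs.

**Lemma 4 (Finite Transit).** *Under Assumption 2, for all $M,L>0$ there is $\Gamma$ with the following property. If $\|z(0)\|\le M$ and $0\le U\le M$, then $\xi$ reaches $L$ by time $\Gamma$, and $\|z\|\le\Gamma$ until it does. In particular, the predictor exists on $[0,D]$ and is bounded on bounded subsets of $\mathcal Z$.*

**Lemma 5 (Predictor Estimate).** *Let Assumption 2 hold and let $z_q\in\mathcal Z$. For each $M$ there is $N$ such that the predictor of any state with $\|z\|\le M$ satisfies*

$$\|p_1-q\|+\|p_2-v_q\|+\|p_3-\theta_q\|\le N\|z-z_q\|.$$

We write $N_0\ge1$ for this constant when $q=0$ and $M=1$.

The next three lemmas concern the pulse (17), under Assumption 2, so that $t_1<\infty$. **Their constants depend neither on $z(0)$ nor on $B$.** For $t\ge t_1$, define the entry time $\phi(t)\ge\tau$ by $\xi(t)-\xi(\phi(t))=D$. Then (12) gives

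$$\|\rho(t)\|\le\bar a\int_{\phi(t)}^tv\,dr,\qquad v(t)\le g(t)\sup_{[\phi(t),t]}v,\tag{18}$$

where $g(t)=\int_{\phi(t)}^tE(r;0,t)a(\zeta(r;0,t))\,dr$.

**Lemma 6 (The Buffer Bounds the Belt).** *There is $N_1$ such that, for $t\ge t_1$,*

$$t-\phi(t)\le N_1(1+Q(t)),\qquad\|\rho(t)\|\le N_1(1+Q(t))^2.$$

**Lemma 7 (Flooding).** *$Q(t_1)\to\infty$ as $B\to\infty$, uniformly over all $z(0)\in\mathcal Z$.*

**Lemma 8 (Dissipation at Low Speed).** *If $a(0)<C(0)$, there are $\bar q,\gamma,N_2>0$ such that, whenever $Q\ge\bar q$ on $[t_1,t]$,*

$$v(t)\le N_2e^{-\gamma(t-t_1)}\|\rho(t_1)\|.$$

**Proof of Theorem 3.** *Part (a) when $a(0)<C(0)$.* Let $m=Q(t_1)$ and $\bar T=N_1(1+\bar q)$. By Lemma 7, we may make $m$ as large as we wish, and we take $m>\bar q+\mu\bar T$. Let $t_2$ be the first time after $t_1$ at which $Q=\bar q$. Until then, Lemmas 6 and 8 give

$$v(t)\le N_1N_2(1+m)^2e^{-\gamma(t-t_1)},\qquad\dot Q\le\frac{\alpha v}{P}-\min\{\bar q,\mu\}.$$

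Hence $t_2-t_1$ is finite, and at most a constant times $(1+m)^2$. By (15), also $t_2-t_1\ge(m-\bar q)/\mu>\bar T$. Lemma 6 gives $t_2-\phi(t_2)\le\bar T$, so (18) yields

$$\|\rho(t_2)\|\le b(m):=\bar a\bar TN_1N_2(1+m)^2\exp\Big(\gamma\bar T-\frac{\gamma(m-\bar q)}{\mu}\Big).$$

Note that $b(m)\to0$ as $m\to\infty$.

Let $q(s)$ solve $\dot q=-\min\{q,\mu\}$ with $q(0)=\bar q$. Choose $S\ge\tau$ with $q(S-\tau)\le\delta/2$. By (16) and comparison in (1), for $0\le s\le S$,

$$\|\rho(t_2+s)\|\le b(m)e^{\bar aS},\qquad Q(t_2+s)\le q(s)+\frac{\alpha S}{P}b(m)e^{\bar aS}.$$

Thus $\|z(t_2+S)\|\le\delta$ once $m$ exceeds a threshold that depends only on $\delta$ and the plant. Lemma 7 provides $B_\delta$, and we set $t_f=t_2+S$.

On a bounded set of initial states, Lemma 4 with $L=D+\tau/P$ bounds $t_1$, $m$, and $z$ on $[0,t_1]$. This bounds $t_f$. Then (16) and (1) bound $z$ on $[t_1,t_f]$.

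*A decay observation.* Call a time interval on which $\xi$ increases by $D$ a transit. Suppose that $\theta\le\bar\theta$ and $g\le\bar g<1$ from some time on. Each transit then lasts at most $D\bar\theta$. By (18), the supremum of $v$ over a transit is at most $\bar g$ times that over the preceding one. So $v$ and $\|\rho\|$ decay exponentially, and $Q\to0$ by (1). The convergence is uniform for given $\bar\theta$, $\bar g$ and initial bounds on $v$ and $Q$.

*Part (a) when $a\le C$.* Let $M=\|z(\tau)\|$, which Lemma 4 bounds. The supersolution argument in Appendix A.1 gives $v\le M$ for $t\ge\tau$. Hence $\dot Q\le b:=\alpha M/P$, and $\theta(t)\ge P\tau(Q(t)-b\tau)$ for $t\ge2\tau$. For such $t$, we get $\dot Q<0$ whenever $Q>\max\{\mu,\,b\tau+b/(\mu\tau)\}$. Therefore $\theta\le\bar\theta$ on $[\tau,\infty)$, with $\bar\theta$ depending only on $M$. By (A.1), $g\le1-e^{-\bar\theta\Psi(D)}$, and the observation applies.

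*Part (b).* As a functional of $\theta$ over the last transit, parametrized by distance, $g$ is continuous in the supremum norm. It equals $G(P)$ when $\theta\equiv P$. So there are $q_1\in(0,\mu]$ and $\bar g<1$ such that $g(t)\le\bar g$ whenever $\theta\le\theta_{q_1}$ on $[\phi(t),t]$.

Apply (a) with $\delta\le1$ such that $\max\{1,\alpha N_0/P\}\delta<q_1$. By Lemma 5, $v\le N_0\delta$ during the transit that starts at $t_f$. By (18), this bound persists as long as $Q\le q_1$. During that time $\dot Q\le\alpha N_0\delta/P-Q$, so $Q$ never reaches $q_1$. The observation gives $z(t)\to0$. ∎

### 3.2 Recycle dominates at the exit

**Theorem 9.** *Let $a(0)>C(0)$. There are $\ell\in(0,D)$ and $\gamma>0$ such that, for every $M\ge0$, some $m>0$ has the following property. If $z(0)\in\mathcal Z$, $\|Q_0\|\le M$, and $\rho(\cdot,0)\ge m$ on $[0,\ell]$, then for every input of any sign,*

$$\xi(t)<\ell\quad\text{for all }t\ge0,\qquad\liminf_{t\to\infty}e^{-\gamma t/2}Q(t)>0.$$

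*In particular, $Q$ does not depend on the input, and the predictor does not exist on $[0,D]$.*

**Proof.** Choose $\ell\in(0,D)$ and $a_1>c_1$ with $a\ge a_1$ and $C\le c_1$ on $[0,\ell]$. Put $\gamma=a_1-c_1$. As long as $\xi(t)<\ell$, the input does not enter the equations for $Q$ and $v$, and (12) gives

$$v(t)\ge me^{-c_1t}+a_1\int_0^te^{-c_1(t-r)}v(r)\,dr.$$

By comparison, $v(t)\ge me^{\gamma t}$.

Set $V(t)=1+\tau M+\alpha\tau\int_0^tv/\theta$. From (1) and (3), $\theta\le PV$. Hence $V\dot V\ge\alpha\tau me^{\gamma t}/P$. Integrating and using (15), we obtain

$$Q(t)\ge q_m(t):=\Big[\Big(\frac{2\alpha m}{P\gamma\tau}(e^{\gamma t}-1)\Big)^{1/2}-\frac1\tau-M-\mu t\Big]_+ .$$

Consequently,

$$\xi(t)\le I_m:=\frac1P\int_0^\infty\Big(1+\int_{(s-\tau)_+}^sq_m(r)\,dr\Big)^{-1}ds.$$

The integrand is integrable for $m=1$, and for every $s>0$ it decreases to zero as $m\to\infty$. Thus $I_m<\ell$ for large $m$. For such $m$, the distance $\xi$ never reaches $\ell$, and $Q\ge q_m$ for all time. ∎

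## 4 Global stabilization by flood-and-drain feedback

Define

$$B_*=\frac{Q^*(1+\tau Q^*)}{\alpha}e^{\theta^*\Psi(D)}.\tag{19}$$

Under Assumption 1, $0<U^*<B_*$.

**Theorem 10.** *Let Assumptions 1 and 2 hold. Choose $\varepsilon$ sufficiently small, then $\delta$ sufficiently small, and then any $B>\max\{B_*,B_\delta\}$. From every $z(0)\in\mathcal Z$, the flood-and-drain law produces a unique solution. It satisfies $0\le U\le B$ and (11), and it enters the flood mode at most once.*

Suppose that the prediction mode starts at time $0$, and let $\sigma_0$ be the value of $\sigma(D)$ at that time. The *target trajectory* $(Q^\circ,v^\circ,\theta^\circ)$ is the trajectory predicted before $\sigma_0$, continued by

$$\dot Q^\circ=\varepsilon(Q^*-Q^\circ),\qquad v^\circ=\theta^\circ\kappa(Q^\circ),\qquad t\ge\sigma_0,\tag{20}$$

with $\theta^\circ$ given by (3). Let $U^\circ(t)$ be the value of (10) when the layers are read from this trajectory through (13).

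Appendix B shows that the mode ends at the first time $t_e\in[0,\infty]$ at which $U^\circ\notin(0,B)$. It also shows that, for $t\le t_e$, the actual layers are those of the target trajectory, so that $U_p=U^\circ$.

**Lemma 11 (Prediction Mode).** *Let Assumptions 1 and 2 hold. For each $M$ there is $N$ such that, if $\|z(0)\|\le M$, then for all finite $t\le t_e$,*

$$\|z(t)-z^*\|+|U_p(t)-U^*|\le Ne^{-\varepsilon t}\|z(0)-z^*\|.$$

**Lemma 12 (Start-up).** *Let Assumptions 1 and 2 hold. If $\varepsilon$ is sufficiently small, $\delta\le1$, and $N_0\delta\le\varepsilon Q^*\min\{1,P/\alpha\}$, then $\|z(0)\|\le\delta$ implies $0<U^\circ(t)\le B_*$ for all $t\ge0$.*

Both lemmas are proved in Appendix A.

**Proof of Theorem 10.** Take $\varepsilon,\delta$ as in Lemma 12, and let $\|z(0)\|\le M$. All constants below are uniform over such initial states. If $t_e=\infty$, Lemma 11 gives (11).

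Otherwise, put $\eta=\min\{U^*,B-U^*\}>0$. Since $U_p(t_e)\notin(0,B)$, Lemma 11 gives

$$\eta\le Ne^{-\varepsilon t_e}\|z(0)-z^*\|.$$

Thus $t_e$ and $\|z(t_e)\|$ are bounded, and $\|z(0)-z^*\|\ge\eta/N$.

By Theorem 3(a), the flood and drain modes end after a bounded time, with a bounded excursion, in a state of norm at most $\delta$. By Lemma 12, the prediction mode then lasts forever. Applying Lemma 11 to this last phase, we find $N'$ such that, for all $t\ge0$,

$$\|z(t)-z^*\|\le N'e^{-\varepsilon t}\le\frac{N'N}{\eta}\|z(0)-z^*\|e^{-\varepsilon t}.\qquad∎$$

**Proof of Theorem 1.** Theorem 10 shows that (i) implies (iii), and (iii) clearly implies (ii). If (i) fails, then $a(0)>C(0)$, and (ii) fails by Theorem 9. ∎

## 5 Uniform friction and self-sustained congestion

### 5.1 The conveyor with uniform friction

**Corollary 13.** *Let $a(x)=A(D-x)$, let $C$ be constant, and let $0<Q^*\le\mu$. Then statements (ii) and (iii) of Theorem 1 hold if and only if $AD\le C$. In that case any $B>B_*$ can be used.*

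**Proof.** If $AD>C$, apply Theorem 9. If $AD\le C$, then $a\le C$ and $G(\theta)\le1-e^{-\theta CD}<1$. Theorem 10 applies with $B_\delta=0$. ∎

The simulations of [1] use $A=0.1$, $D=2$, $C=1$, $P=0.25$, $\tau=0.2$, $\alpha=0.5$, $\mu=0.8$ and $Q^*=0.3$. These values give $AD<C$ and $B_*=0.636\,e^{0.53}<1.09$. Without a buffer cap, that line is therefore globally stabilizable within the input range $[0,1.2]$ used there.

### 5.2 Congestion that sustains itself

Suppose that $G(\theta_q)=1$ for some $q>Q^*$. By (5), $z_q$ is a steady state with no inflow. At this state $F(D)=v_q$, so (10) gives $U_p<0$. The clipped law $\max\{U_p,0\}$ therefore leaves the line congested forever. The difficulty extends to a whole class of static laws. Write $\|z\|_1=\|Q_t\|+\|\rho\|_{L^1}$.

**Proposition 14 (Obstruction to static feedback).** *Let Assumption 1 hold with $Q^*<\mu$, and suppose that $G(\theta)\ge1$ for some $\theta>\theta^*$. Let $\mathcal U:\mathcal Z\to[0,\infty)$ be continuous, differentiable at $z^*$, and Lipschitz with respect to $\|\cdot\|_1$ near $z^*$. If $U=\mathcal U(z)$ makes $z^*$ locally exponentially stable, then the closed loop has a second equilibrium.*

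**Proof.** Let $q_c>Q^*$ be the smallest level with $G(\theta_{q_c})=1$. For $q\in[0,q_c]$ we have $z_q\in\mathcal Z$, and we set $\Delta(q)=\mathcal U(z_q)-U_q$. The zeros of this continuous function are closed-loop equilibria. Moreover $\Delta(0)\ge0$, $\Delta(q_c)\ge0$ and $\Delta(Q^*)=0$. By the intermediate value theorem, it suffices to show that $\Delta'(Q^*)\ne0$.

Start the closed loop at $z_q$, with $q$ near $Q^*$. The solution stays near $z^*$. With $\tilde\rho=\rho-\rho_q$, $\tilde v=v-v_q$ and $\tilde\omega=1/\theta-1/\theta_q$,

$$\partial_t\tilde\rho=\theta^{-1}\partial_x\tilde\rho+a\tilde v-C\tilde\rho+\tilde\omega\rho_q',\qquad\theta^{-1}\tilde\rho(D,t)=U-U_q-\tilde\omega\rho_q(D).$$

Consider

$$V=\frac{|Q-q|}{2\alpha}+\int_0^De^{-\nu x}|\tilde\rho|\,dx.$$

In the upper bound for $\dot V$, the coefficient of $|\tilde v|$ is $1/(2\theta)-1/\theta+\bar a/\nu$. It is negative for large $\nu$. We also have $|\tilde\omega|\le N\|Q_t-q\|$ and $|U-U_q|\le|\Delta(q)|+N\|z(t)-z_q\|_1$. Hence, almost everywhere,

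$$\dot V(t)\le N\Big(|\Delta(q)|+\sup_{[0,t]}V\Big),\qquad V(0)=0.$$

Gronwall's inequality gives $|Q(t)-q|\le N_t|\Delta(q)|$, with $N_t$ independent of $q$. Since $\|z_q-z^*\|=O(|q-Q^*|)$, exponential stability gives $|Q(t)-Q^*|\le|q-Q^*|/2$ at a fixed large time $t$. Thus $|\Delta(q)|\ge|q-Q^*|/(2N_t)$, and $\Delta'(Q^*)\neq0$. ∎

This situation occurs with the recycle profile of [1]. Take

$$D=1,\qquad a(x)=A(1-x),\qquad C(x)=3(1-x)^2.\tag{21}$$

Substituting $u=\Psi(x)$ gives $G=AG_1$, where

$$G_1(\theta)=\frac13\int_0^1\theta e^{-\theta u}(1-u)^{-1/3}du.$$

We have $G_1(\theta)\le\theta/2$, and $G_1(\theta)\to1/3$ as $\theta\to\infty$. The inequality $(1-u)^{-1/3}\ge1+u/3$ gives $G_1(5)>0.35$. Hence, for $A=2.9$, $P=1/4$, $\tau=\mu=1$ and $Q^*=1/2$, both Theorem 10 and Proposition 14 apply.

The congestion can even be stable, so that a small push does not remove it.

**Proposition 15 (Stable congestion).** *Fix $\alpha,\mu,\tau>0$ and consider (21). There are $A<3$, $P>0$, levels $0<Q^*<q<\mu$, and $\eta>0$ such that Assumption 1 holds, $U_q=0$, and*

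$$\|z(0)-z_q\|\le\eta,\quad0\le U\le\eta\quad\Longrightarrow\quad Q(t)\ge\frac{q+Q^*}{2}\quad\text{for all }t\ge0.$$

*Nevertheless, every sufficiently high pulse (17) drives all initial states of this line to zero.*

**Proof.** *Parameters.* The analytic function $G_1$ attains its maximum, which exceeds $1/3$, at an isolated critical point $\theta_m$. Take $\vartheta>\theta_m$ close to $\theta_m$ and put $A=1/G_1(\vartheta)$. Then $A<3$, $G(\vartheta)=1$ and $G'(\vartheta)<0$.

Choose $P<\theta_m$ with $G(P)<1$, in such a way that $P\to\theta_m$ as $\vartheta\downarrow\theta_m$. Define $q$ by $\theta_q=\vartheta$, and put $\chi=1-P/\vartheta$. Both tend to zero, so we may assume $q<\mu/2$. Assumption 1 holds for small $Q^*$. The last claim of the proposition follows from Theorem 3(b).

*Linearization.* Regard $X=Q/q-1$, $Y=v/v_q-1$ and $\Theta=\theta/\vartheta-1$ as functions of the distance $s=\xi(t)$. Let $n(s)=\sup_{[0,s]}(|X|+|Y|+|\Theta|)$. For $s\ge D$, formula (12) becomes

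$$v(s)=\int_0^Da(x)(\theta v)(s-x)\,e^{-\int_0^xC(y)\theta(s-y)dy}dx+u(s),$$

where the input term satisfies $0\le u(s)\le\eta\,\theta(s-D)$. Lemma 4 and the Gronwall argument of Lemma 5, with this term added, give $n(s_0)=O(\eta)$ for $s_0=D+\tau/P$.

While $n\le1/2$, equation (1) reads $X'=\vartheta(Y-\Theta-X-\Theta X)$. For $s\ge s_0$, the window in (3) has length $\tau/\vartheta+O(n)$ in the variable $s$. Therefore, up to errors $O(n(s)^2+\eta)$ and with convolutions over $[0,s]$,

$$Y=k_1*Y+k_2*\Theta,\qquad X=k_3*(Y-\Theta),\qquad\Theta=\chi\,k_4*X.\tag{22}$$

The kernels are

$$k_1=\vartheta ae^{-\vartheta\Psi},\qquad k_2(x)=k_1(x)-\vartheta C(x)\int_x^Dk_1,\qquad k_3(s)=\vartheta e^{-\vartheta s},\qquad k_4=\frac\vartheta\tau\mathbf 1_{[0,\tau/\vartheta]},$$

with $k_1,k_2$ extended by zero beyond $D$. The kernels $k_1,k_3,k_4$ are probability densities, and $\int k_2=\vartheta G'(\vartheta)$. In terms of Laplace transforms, the characteristic determinant of (22) is

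$$\mathcal D=(1-\hat k_1)(1+\chi\hat k_3\hat k_4)-\chi\hat k_2\hat k_3\hat k_4.$$

*Zeros.* As $\vartheta\downarrow\theta_m$, $\mathcal D$ converges uniformly on $\operatorname{Re}\lambda\ge-\theta_m/2$ to $1-\hat k$, where $k$ is a probability density on $[0,D]$. In the closed right half-plane this limit tends to $1$ at infinity and vanishes only at $0$, where its derivative is positive.

So, for $\vartheta$ close to $\theta_m$, $\mathcal D$ has no zero in that half-plane outside a small disc centred at $0$. By Rouché's theorem it has exactly one zero in the disc, which is real by symmetry. That zero is negative, because $\mathcal D$ increases on the real diameter and $\mathcal D(0)=-\chi\vartheta G'(\vartheta)>0$. Fix such a $\vartheta$.

*Conclusion.* The Paley–Wiener theorem [20, Chapter 2, Theorem 4.1] states that a matrix kernel $\mathcal M\in L^1(0,\infty)$ has an integrable resolvent if $\det(I-\hat{\mathcal M}(\lambda))\ne0$ for $\operatorname{Re}\lambda\ge0$. Applied to (22), it gives $N\ge1$ such that $n(s)\le N(\eta+n(s)^2)$ whenever $n(s)\le1/2$.

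Thus $n$ takes no value in $(2N\eta,1/(2N)]$. For small $\eta$ it starts below this gap. After $s_0$ its only jumps come from $u$ and have size $O(\eta)$, so it cannot cross the gap. Hence $n\le2N\eta$ for all $s$, and the claim follows for small $\eta$. ∎

## 6 Conclusion

For set-points satisfying Assumption 1, and when $a(0)\neq C(0)$, the sign of $C(0)-a(0)$ decides whether the production line of [1] is globally stabilizable. Whenever it is stabilizable by any input, it is stabilizable by a bounded nonnegative one, with at most one deliberate flooding of the buffer. We have not treated the equality $a(0)=C(0)$ when $a\le C$ fails elsewhere, set-points beyond a range where $G\ge1$, or a hard limit on the buffer.

## Appendix A. The proofs of the lemmas in Sections 3 and 4

### A.1 Proof of Lemma 4

We have $\partial_rE(r;0,t)=C(\zeta(r;0,t))E(r;0,t)$. Thus, if $a\le C$ along the characteristic through $(0,t)$ during $[r_0,t]$,

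$$E(r_0;0,t)+\int_{r_0}^tE(r;0,t)a(\zeta(r;0,t))\,dr\le1.\tag{A.1}$$

At $x=0$, (12) is a linear Volterra equation for $v$ with a bounded nonnegative kernel. Where (A.1) holds, any constant that bounds the initial and boundary densities involved is a supersolution, and so bounds $v$.

By Assumption 2, $a\le C$ on some $[0,\ell]$ with $0<\ell<D$. While $\xi<\ell$, we therefore have

$$v\le M,\qquad Q\le M(1+\alpha\ell),\qquad\theta\le\bar\theta:=P\big(1+\tau M(1+\alpha\ell)\big).$$

So $\xi$ reaches $\ell$ by time $\ell\bar\theta$. Until then, (12) gives $\|\rho\|\le M(1+\bar\theta+\bar a\ell\bar\theta)$. Repeat this step $\lceil L/\ell\rceil$ times, enlarging $M$ each time. The statement on the predictor follows from (13) with $U=0$. ∎

### A.2 Proof of Lemma 5

The constants $(q,v_q,\theta_q)$ solve (6)–(9) for the state $z_q$. Put

$$e(x)=\|Q_t-q\|+\sup_{y\le x}\big(|p_1(y)-q|+|p_2(y)-v_q|\big).$$

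The window in (8) has fixed length, so $|p_3(x)-\theta_q|\le P\tau e(x)$. All layers are bounded by Lemma 4. Subtracting the steady versions of (6), (7) and (9) therefore gives

$$e(x)\le N\|z-z_q\|+N\int_0^xe(y)\,dy.$$

Gronwall's inequality completes the proof. ∎

### A.3 Proof of Lemma 6

Let $\beta=P\mu\tau$. For $t\ge\tau$, (15) gives $\dot\theta(t)=P(Q(t)-Q(t-\tau))\ge-\beta$. Since $\dot\xi=1/\theta$,

$$\theta e^{\beta\xi}\ \text{ is nondecreasing on }[\tau,\infty).\tag{A.2}$$

Inequality (15) also gives $\theta(t)\le P(1+\tau Q(t)+\mu\tau^2)$. Hence, for $t\ge t_1$, on all of $[\phi(t),t]$,

$$\theta\le\bar\theta:=e^{\beta D}P\big(1+\tau Q(t)+\mu\tau^2\big).$$

It follows that $t-\phi(t)\le D\bar\theta$. By (18) and (15),

$$\|\rho(t)\|\le\bar a\bar\theta\int_{\phi(t)}^t\frac v\theta\,dr\le\frac{\bar a\bar\theta}{\alpha}\big(Q(t)+\mu D\bar\theta\big).\qquad∎$$

### A.4 Proof of Lemma 7

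Let $W=Q+\alpha\int_0^D\rho\,dx$ and $c=\max\{1,\max C\}$. The mass balance for (1)–(3) is

$$\dot W=\alpha U+\alpha v\int_0^Da\,dx-\alpha\int_0^DC\rho\,dx-\min\{Q,\mu\}\ge\alpha U-cW.$$

So $W(t_1)\ge\alpha\tau Be^{-ct_1}$. Put $m=Q(t_1)$. Since $\phi(t_1)=\tau$, Lemma 6 yields

$$\alpha\tau B\le\big(m+\alpha DN_1(1+m)^2\big)e^{c(\tau+N_1(1+m))}.$$

The right side is a continuous increasing function of $m$ that does not involve the initial state. ∎

### A.5 Proof of Lemma 8

Choose $\ell\in(0,D)$ and $0\le a_1<c_1$ with $a\le a_1$ and $C\ge c_1$ on $[0,\ell]$. For $t\ge t_1$, let $r_\ell$ be the time at which the characteristic through $(0,t)$ crosses $x=\ell$. By (A.2),

$$t-r_\ell\ge\ell e^{-\beta\ell}\theta(r_\ell),\qquad r_\ell-\phi(t)\le(D-\ell)e^{\beta(D-\ell)}\theta(r_\ell).$$

Thus $t-r_\ell\ge(\ell/D)e^{-\beta D}(t-\phi(t))$: a fixed fraction of every transit is spent in $[0,\ell]$. With $c_2=c_1(\ell/D)e^{-\beta D}$, we obtain

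$$E(r;0,t)\le e^{-c_1\min\{t-r,\,t-r_\ell\}}\le e^{-c_2(t-r)},\qquad\phi(t)\le r\le t.\tag{A.3}$$

Fix $0<\gamma<\min\{c_2,c_1-a_1\}$. Choose $T_0>0$ such that

$$\eta:=\frac{a_1}{c_1-\gamma}+\frac{\bar a\,e^{-(c_2-\gamma)T_0}}{c_2-\gamma}<1,$$

and set $\bar q=T_0/(P\tau\ell)$.

Suppose that $Q\ge\bar q$ on $[t_1,t]$ and $t\ge t_1+\tau+T_0$. Then $\theta\ge T_0/\ell$ on $[t-T_0,t]$, so the characteristic lies in $[0,\ell]$ during that interval. The kernel in (12) is therefore at most $a_1e^{-c_1(t-r)}$ for $t-r\le T_0$. By (A.3), it is at most $\bar ae^{-c_2(t-r)}$ otherwise.

Let $w(t)=e^{\gamma(t-t_1)}v(t)$, and apply (12) with $r_0=\max\{t_1,\phi(t)\}$. The first term vanishes if $\phi(t)\ge t_1$, and is otherwise bounded using (A.3). We get

$$w(t)\le\|\rho(t_1)\|+\eta\sup_{[t_1,t]}w.$$

On $[t_1,t_1+\tau+T_0]$, (16) gives $w\le e^{(\gamma+\bar a)(\tau+T_0)}\|\rho(t_1)\|$. The lemma follows with $N_2=e^{(\gamma+\bar a)(\tau+T_0)}/(1-\eta)$. ∎

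### A.6 Proof of Lemma 11

Lemma 4 bounds $\sigma_0$. Using Lemma 5 before $\sigma_0$ and (20) afterwards, we obtain, for $t\ge0$,

$$\|Q^\circ_t-Q^*\|+|v^\circ(t)-v^*|+|\theta^\circ(t)-\theta^*|\le Ne^{-\varepsilon t}\|z(0)-z^*\|.$$

For $t\le t_e$ the layers obey the same bound, since they are values of this trajectory at times not earlier than $t$.

By (7), $\rho(x,t)=(p_2(x)-F(x))/H(x,0)$. This expression and (10) are Lipschitz functions of the layers on bounded sets with $p_3\ge P$. At the constant layers $(Q^*,v^*,\theta^*)$ they equal $\rho_{Q^*}$ and $U^*$. The estimate follows. ∎

### A.7 Proof of Lemma 12

By Lemma 5 and the choice of $\delta$, before time $\sigma_0$ we have $Q^\circ\le\varepsilon Q^*$ and $v^\circ/\theta^\circ\le\varepsilon Q^*/\alpha$. Afterwards $Q^\circ$ is nondecreasing, stays at most $Q^*$, and has slope at most $\varepsilon Q^*$. On $[0,Q^*]$ the function $\kappa$ is nondecreasing, with values in $[\varepsilon Q^*/\alpha,Q^*/\alpha]$. So, at every time, the layers of the target trajectory satisfy

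$$0\le p_2(y)\le p_3(y)\kappa(p_1(D)),\qquad P\le p_3(y)\le\theta^*.$$

Moreover $|\dot\theta^\circ|\le P\varepsilon Q^*(1+\tau)$, and a transit lasts at most $D\theta^*$. Thus $p_3(y)=\vartheta+O(\varepsilon)$, where $\vartheta=p_3(D)$ and the constant depends only on the plant and $Q^*$. By (9) and (4),

$$F(D)\le\kappa(p_1(D))\int_0^DH(D,y)a(D-y)p_3(y)^2dy=\vartheta\kappa(p_1(D))\big(G(\vartheta)+O(\varepsilon)\big).$$

Since $\max_{[P,\theta^*]}G<1$, the numerator in (10) is positive for small $\varepsilon$. Finally, $F(D)\ge0$ and $H(D,0)\ge e^{-\theta^*\Psi(D)}$ give $U^\circ\le B_*$. ∎

## Appendix B. Well-posedness

### B.1 The open-loop system

While $\xi<D$, the equations for $(Q,v,\theta)$ are equivalent, through (13), to (6)–(9) at $t=0$. They do not contain $U$. While also $\sigma(x)\le\tau$, (8) reads

$$p_3(x)=P\Big(1+\int_{\sigma(x)-\tau}^0Q(s)\,ds+\int_0^xp_1p_3\,dy\Big).$$

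The first integral is a known Lipschitz function of $\sigma(x)$. As in [1, Appendix B], we have a Volterra system for $(p_1,p_2,p_3)$. On bounded sets of bounded Borel functions on $[0,x]$, its Lipschitz constant is $O(x)$. The contraction principle gives a unique local solution. The kernel in (7) is nonnegative, so $v\ge0$, and hence $Q\ge0$ and $\theta\ge P$.

For $t\le\frac12\min\{\tau,PD\}$ we have $\xi<D$, $v(t)\le e^{\bar at}\|\rho(0)\|$ and $\dot Q\le\alpha v/P$. The solution therefore extends over this whole interval, and (12) determines $\rho\ge0$. The length of the interval does not depend on the data, so iteration gives a unique global solution in $\mathcal Z$. For inputs of arbitrary sign, the same functions $(Q,v,\theta)$ are obtained as long as $\xi<D$.

### B.2 The closed-loop system

Under Assumption 2, the target trajectory is defined for all time by Lemma 4 and (20), and $\theta^\circ$ is bounded. In physical time,

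$$F(D)=\int_t^{\sigma(D)}E(r;0,\sigma(D))\,a(\zeta(r;0,\sigma(D)))\,v^\circ(r)\,dr.$$

Hence $U^\circ$ is continuous, and $t_e$ is well defined.

By the definition of $U^\circ$, the target trajectory satisfies (1) and (14) with $U=U^\circ$. By open-loop uniqueness, the input $U^\circ$ on $[0,t_e)$ generates it, up to the exit time of the material that enters at $t_e$. So $U_p=U^\circ$ for $t\le t_e$. Conversely, if $U=U_p$, then (10) and (14) force (20). The prediction mode therefore has exactly one solution.

The other two modes are open-loop. Once the pulse has left the belt, only the integral term of (12) remains, so $\|z(t)\|$ is continuous. The drain mode thus has a first ending time, which is finite by Theorem 3(a). By Lemma 12, no further switch occurs.
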